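# The Cost of Dependence Between Levels in Calibration and Multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $k$-level property, each coordinate is identified once the earlier ones are fixed. Lu, Balasubramanian, Podkopaev and Kasiviswanathan showed that, for fixed $k$, multicalibrating such a property has the same sample exponent as multicalibrating a $k$-dimensional mean. Their learner runs an online forecaster on a grid of size exponential in $k$. We determine how much of this cost is necessary under the assumptions of their upper bound. Online, error $\alpha$ per level takes $\alpha^{-\Theta(k)}$ rounds even without groups, whereas a vector mean needs a number of rounds independent of $k$. For fixed $k$, we prove an online lower bound of $\Omega(T^{-1/(k+1)})$, again without groups, against their upper bound of $O(T^{-1/(k+2)})$. In the batch setting the exponential cost disappears, but a linear cost remains: for every small fixed $\alpha$, the worst-case sample complexity is $\Theta(k+\log|\mathcal G|)$.

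## 1 Introduction

A forecast is calibrated if its errors average to zero over the occasions on which it is issued [16]. Multicalibration imposes this requirement within every group in a family $\mathcal G$ [15]. Forecasts often have several levels, with earlier numbers determining the meaning of later ones. A variance is measured around the reported mean. Similarly, a demand forecast may report a regional average, use it to select a subregion, report the average there, and continue downward.

Lu et al. [1] formalize such forecasts as sequentially conditionally identifiable properties. They ask whether the dependence between levels has a statistical price beyond that of a vector mean. For fixed $k$ and polynomially many groups they find none: both problems take $\widetilde\Theta(\varepsilon^{-(k+2)})$ samples. Their upper bound controls every cell of a $k$-dimensional grid with an online forecaster and then averages its predictions.

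For vector means, however, the grid is known to be avoidable when $k$ is large. Online calibration is possible in a number of rounds that does not grow with the dimension [6]. It is natural to hope for the same improvement for multilevel properties. We show that it is impossible online, and we find its exact limit, as a function of $k$, in the batch setting.

### 1.1 Main Results

We use the error of [1], which is a sum over the $k$ levels. We say that the *error per level* is $\alpha$ when this sum is $\alpha k$. For small fixed $\alpha$, the worst-case costs are as follows.

| | Vector means | $k$-level properties: bound of [1] | $k$-level properties: this paper |
|---|---|---|---|
| Online rounds, no groups | $O(1)$ [6] | $2^{O(k)}$ | $2^{\Theta(k)}$ |
| Batch samples, $B\ge2$ groups | $\Theta(\log B)$ | $2^{O(k)}+O(\log B)$ | $\Theta(k+\log B)$ |

**Online Lower Bounds.** For each $k$ we give one property, every level of which is a mean, that cannot be calibrated to error $\alpha$ per level within $\alpha^{-k/32}$ rounds (Theorem 3.1). This holds uniformly over $k$ and small $\alpha$, and matches the $\alpha^{-O(k)}$ bound of [1]. For fixed $k$, the same property requires $\Omega(\varepsilon^{-(k+1)})$ rounds to reach total error $\varepsilon$ (Theorem 3.2). Thus removing all groups lowers the worst-case online exponent $k+2$ by at most one. Constant total error requires $2^k$ rounds even when the residuals have an absolute Lipschitz constant (Proposition 3.3). All these adversaries are oblivious.

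**Batch Lower Bound.** There is a $k$-level property for which error $\alpha$ per level requires $\Omega(k/\alpha)$ samples, with one context and one group (Theorem 4.1). A vector mean needs $O(\alpha^{-2})$ samples in that situation.

**Batch Upper Bound.** Under the assumptions of [1], $k\,\alpha^{-O(\alpha^{-2})}+O(\alpha^{-4}\log|\mathcal G|)$ samples suffice (Theorem 5.1). Passing through a worst-case online guarantee therefore loses exponentially in $k$.

**Scope.** The hard properties in Theorems 3.1, 3.2 and 4.1 depend discontinuously on earlier predictions. The upper-bound assumption of [1] permits this. We do not determine the cost of constant error per level for Lipschitz residuals. Our batch bounds also do not match in $\alpha$.

### 1.2 Proof Overview

**Online Lower Bounds.** Without groups, a forecaster can cancel an early error with a later one. We prevent this by making the residual of every fixed prediction a martingale in time. Calibration error then dominates squared prediction error. A single bounded martingale can surprise the forecaster only a few times. A $k$-level property, however, chooses among exponentially many martingales. We let the levels search for the one that is about to jump. The search tolerates lies, so the forecaster must err at a constant fraction of the levels in every round.

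**Batch Lower Bound.** We hide a vector as the sum of exponentially many shares. Each observation erases half of the shares and applies one common random linear functional to all of them. After $o(k)$ observations, some share has always been erased, and the sum is still undetermined. The main difficulty is that the property must be identifiable on a *convex* class of laws. A bisection over partial sums assigns to each mixture a test that it passes. An unmixed law passes only a test that names its hidden sum.

**Batch Upper Bound.** We build a short chain of randomized partitions and fit one prediction in each cell. A group that detects an error at one stage becomes more predictable at the next. This can happen at only a few stages, so a random stage is multicalibrated.

### 1.3 Related Work

**Multicalibration.** Noarov and Roth [4] introduced joint multicalibration of two-level properties. Collina et al. [2] determined the batch exponent for means, and [1] extended the theory to any fixed number of levels. Collina et al. [3] prove sharp online lower bounds for scalar means. The lower bounds in [1–3] all rely on groups. Our Theorem 3.2 follows the plan of [3], first forcing honest predictions and then charging for noise. Here an additional level does the work of their groups.

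**Online Calibration.** For a scalar mean, the optimal error lies strictly between the rates $T^{-1/2}$ and $T^{-1/3}$ [8, 9]. Our gap between $k+1$ and $k+2$ is the analogue of that interval. Peng [5], Fishelson et al. [6], and Fishelson and Mohri [7] avoid exponential dependence on dimension for vector means. In particular, [6] achieves Euclidean calibration error $\alpha$ on the unit ball in $\exp(\widetilde O(\alpha^{-2}))$ rounds. Rescaling $[0,1]^k$ by $k^{-1/2}$ gives the first entry of the table. Hence no lower bound for vector means can yield Theorem 3.1.

**Adaptive Data Analysis.** A sequence of nested means is a sequence of adaptive statistical queries. At fixed accuracy, $\widetilde O(\sqrt k)$ samples answer $k$ such queries [10], which is nearly optimal in the standard model [11]. Theorem 4.1 shows that the properties of [1] can be strictly harder.

**Techniques.** The weight argument for searching with lies goes back to Berlekamp and to Rivest et al. [12]. Bisection over partial sums is the Karchmer–Wigderson protocol for parity [13]. Our upper bound uses an energy argument in the style of Frieze and Kannan [14], and averages over scales as in [5, 6].

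**Organization.** Section 2 gives the definitions. Sections 3 and 4 contain the lower bounds, and Section 5 contains the upper bound.

## 2 Basic Setup

### 2.1 Multilevel Properties

Let $\mathcal M$ be a class of laws on an outcome space $\mathcal Y$, and let $\mathcal P=[0,1]^k$. The residual $R_j(p,y)$ at level $j$ is measurable and depends on $p$ only through $p_1,\dots,p_j$. Write $R(p,\mu)=\mathbb E_\mu R(p,Y)$. A property $\Gamma:\mathcal M\to\mathcal P$ is *sequentially conditionally identifiable* if, whenever $p_{<j}=\Gamma_{<j}(\mu)$,
$$R_j(p,\mu)=0\iff p_j=\Gamma_j(\mu).$$
The following is Assumption 4.1 of [1], with residuals normalized by one.

**Assumption 2.1 (Regularity).** There are a constant $C_0$ and finite grids $\mathcal P_Q\subset\mathcal P$, $Q\ge1$, such that:

1. $\mathcal M$ is convex and compact, and $\mu\mapsto R(p,\mu)$ is affine and continuous for each $p\in\mathcal P_Q$.
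2. $\|R(p,y)\|_\infty\le1$ for all $p$ and $y$.
3. $|\mathcal P_Q|\le C_0Q^k$, and each $\mu\in\mathcal M$ has some $p\in\mathcal P_Q$ with $\|R(p,\mu)\|_\infty\le C_0/Q$.

All our examples have $C_0\le2$. Asymptotic constants are independent of $k$ unless $k$ is said to be fixed.

A *nested mean* has residuals $R_j(p,y)=p_j-\phi_j(p_{<j},y)$, where $\phi_j$ takes values in $[0,1]$. It is sequentially conditionally identifiable on all laws. It also satisfies condition 3. Indeed, let $Q'$ be the largest power of two at most $Q$, and successively choose $p_j\in\{1/Q',\dots,1\}$ within $1/Q'$ of $\mathbb E_\mu\phi_j(p_{<j},Y)$.

The *universal nested mean* $\Gamma^{(k)}$ lets the outcome specify the functions $\phi_j$. An outcome has a coordinate $y_{j,a}\in[0,1]$ for each level $j$ and each dyadic rational point $a\in[0,1]^{j-1}$. We set
$$\phi_j(a,y)=\limsup_{n\to\infty}y_{j,\,2^{-n}\lfloor2^na\rfloor}.$$
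The outcome space is compact and metrizable, and $\phi_j(a,\cdot)$ is continuous for dyadic $a$. Thus Assumption 2.1 holds for the class of all laws, with the weak topology. Call a function of $a$ a *step function* if it depends only on $\lfloor2^na\rfloor$ for some $n$. Any $[0,1]$-valued step functions $\phi_1,\dots,\phi_k$ are realized by some outcome.

### 2.2 Calibration Error

In the batch setting, the conditional laws of $Y$ given the context $X$ lie in $\mathcal M$. A randomized predictor draws $P\sim\Pi_X$. For a finite family $\mathcal G$ of groups $g:\mathcal X\to[0,1]$, define
$$\operatorname{MCErr}(\Pi;\mathcal G)=\max_{g\in\mathcal G}\sum_{j=1}^k\mathbb E\big|\mathbb E[g(X)R_j(P,Y)\mid P]\big|.$$

In the online setting without groups, the forecaster chooses a distribution $\pi_t$ on $\mathcal P$ using $Y_1,\dots,Y_{t-1}$ and an independent random seed. Its error is the total variation
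$$\operatorname{Cal}_T=\sum_{j=1}^k|\nu_j|(\mathcal P),\qquad \nu_j(dp)=\frac1T\sum_{t=1}^TR_j(p,Y_t)\,\pi_t(dp).$$
This is the empirical error of [1] for the single group $g\equiv1$, with no restriction to a grid. Taking $\pi_t$ to be a random point mass covers the usual error of sampled forecasts. Theorem 4.3 of [1], with the constant from its proof, gives a forecaster with
$$\frac1k\,\mathbb E\operatorname{Cal}_T\le\frac{C_0}Q+\sqrt{\frac{2C_0kQ^k}T}.\tag{1}$$

For random functions $f_t$, write $\langle f\rangle=\frac1T\sum_t\mathbb E\int f_t(p)\,\pi_t(dp)$. Let $s_j:\mathcal P\to[-1,1]$ be measurable functions that may depend on the whole transcript, but not on $t$. Then
$$\mathbb E\operatorname{Cal}_T\ge\sum_j\big\langle s_j(p)R_j(p,Y_t)\big\rangle.\tag{2}$$

## 3 The Online Lower Bounds

### 3.1 Main Results

In each statement, the outcomes are drawn in advance from a distribution that does not depend on the forecaster.

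**Theorem 3.1 (Many Levels).** There is an absolute $\alpha_0>0$ such that the following holds. For all $k\ge2$, $\alpha\le\alpha_0$ and $T\le\alpha^{-k/32}$, there is a random outcome sequence on which every forecaster of $\Gamma^{(k)}$ has $\mathbb E\operatorname{Cal}_T>\alpha k$.

**Theorem 3.2 (A Fixed Number of Levels).** For every $k\ge2$ there is $c_k>0$ such that, for every $T$, there is a random outcome sequence on which every forecaster of $\Gamma^{(k)}$ has $\mathbb E\operatorname{Cal}_T\ge c_kT^{-1/(k+1)}$.

**Proposition 3.3 (Lipschitz Residuals).** For every $k$ there are a nested mean satisfying Assumption 2.1 and a random outcome sequence with the following properties. Each $\phi_j(\cdot,y)$ is $8$-Lipschitz in $\ell_\infty$, and every forecaster has $\mathbb E\operatorname{Cal}_T\ge1/64$ for all $T<2^k$.

### 3.2 From Calibration to Prediction Accuracy

Let $\mathcal F_t$ be generated by the forecaster's seed and the random variables used to construct $Y_1,\dots,Y_t$. Then $\pi_t$ is $\mathcal F_{t-1}$-measurable.

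**Lemma 3.4 (Martingale Residuals Do Not Cancel).** Suppose that $(R_j(p,Y_t))_{t\le T}$ is an $(\mathcal F_t)$-martingale for every fixed $p$. Then $s_j(p)=R_j(p,Y_T)$ satisfies
$$\langle s_j(p)R_j(p,Y_t)\rangle=\langle R_j(p,Y_t)^2\rangle .$$
If this holds at every level, then $\mathbb E\operatorname{Cal}_T\ge\langle\|R(p,Y_t)\|_2^2\rangle$.

*Proof.* Condition the $t$-th term on $\mathcal F_t$. This fixes $\pi_t$ and $Y_t$, and replaces $R_j(p,Y_T)$ by $R_j(p,Y_t)$. The last claim follows from (2). ∎

The Lipschitz example is the simplest application.

*Proof of Proposition 3.3.* Arrange $\{1,\dots,2^k-1\}$ in a complete binary search tree, and let $\mathcal Y=[0,1]^{2^k-1}$. A prefix $a\in[0,1]^{j-1}$ selects a node $\tau(a)$: start at the root, and at step $i$ move right exactly when $|a_i-\frac12|\ge\frac14$. Put
$$\chi(v)=\min\big\{1,\,8\big||v-\tfrac12|-\tfrac14\big|\big\},\qquad \phi_j(a,y)=y_{\tau(a)}\min_{i<j}\chi(a_i),$$
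where an empty minimum is $1$. The Lipschitz bound is immediate if $\tau(a)=\tau(a')$. Otherwise $a$ and $a'$ choose opposite directions at some step $i$, and both function values lie in $[0,8|a_i-a_i'|]$. Continuity in $y$ gives Assumption 2.1.

Let $\theta_1,\theta_2,\dots$ be independent fair bits, and let $Y_t=(\theta_1,\dots,\theta_t,\frac12,\dots,\frac12)$. Every residual is a martingale.

Fix $t$ and $p$, and let $\tau_1,\dots,\tau_j=t$ be the search path to $t$. For $i<j$, the coordinate $Y_{t,\tau_i}$ is $\mathcal F_{t-1}$-measurable. As long as $|p_i-Y_{t,\tau_i}|\le\frac18$, the prefix follows this path and $\chi(p_i)=1$. If the inequality first fails at some $i<j$, then $R_i^2>1/64$. If it never fails, then $R_j=p_j-\theta_t$, whose conditional second moment is at least $1/4$. Lemma 3.4 completes the proof. ∎

### 3.3 Martingale Clocks

For the two theorems, we need a martingale whose value reveals how many steps it has taken.

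**Lemma 3.5 (Martingale Clock).** Let $D\ge2$ be a power of two, and let $\lambda=1/(2D^2)$. There are a $[0,1]$-valued martingale $M_0=\frac12,M_1,\dots,M_D$ and a step function $\operatorname{read}:[0,1]\to[D]$ such that:

1. The increments are independent and have variance at least $\lambda^2$.
2. For $z\in[D]$, if $\operatorname{read}(v)\ne z$, then $|v-M_z|\ge\lambda/2$.

*Proof.* Let each increment equal $\lambda$ with probability $1-1/D$, and $-(D-1)\lambda$ otherwise. Its mean is zero and its variance is $(D-1)\lambda^2$. Also $|M_z-\frac12|\le D^2\lambda=\frac12$. The integer $(M_z-\frac12)/\lambda$ is congruent to $z$ modulo $D$. Define $\operatorname{read}(v)$ by rounding $(v-\frac12)/\lambda$ to the nearest integer, with ties upward, and reducing modulo $D$. ∎

### 3.4 Proof of Theorem 3.1

Let $q\ge4$ be a power of two, and suppose $T\le q^{k/4}$. We use clocks with $D=2q$, so $\lambda=1/(8q^2)$.

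**The Search.** Given $p$, we define weights $\omega_j$ on $[T]$, starting from $\omega_1\equiv1$. Let $\Omega_j$ be the total weight at level $j$.

For each $i\in[q]$, mark the first round at which the cumulative weight reaches $i\Omega_j/q$. The marked singletons and the nonempty gaps before them partition $[T]$ into at most $2q$ intervals $I_{j,1}<I_{j,2}<\cdots$. Each interval is a singleton or has weight at most $\Omega_j/q$.

The prediction $p_j$ *names* the interval $\widehat I_j=I_{j,\operatorname{read}(p_j)}$, taken to be empty if that index is unused. Obtain $\omega_{j+1}$ by dividing the weights outside $\widehat I_j$ by $q$. The partition at level $j$ depends only on the readings of $p_{<j}$.

**The Outcomes.** Take an independent clock $M$ for each level $j$ and each sequence of earlier readings. Set
$$\phi_j(p_{<j},Y_t)=M_z\quad\text{for }t\in I_{j,z}.$$
These are step functions of the prefix and martingales in $t$.

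**Counting Errors.** Fix $p$ and $t$. Call level $j$ *costly* if $t\notin\widehat I_j$ or $\widehat I_j=\{t\}$. In the first case, $|R_j|\ge\lambda/2$ by Lemma 3.5. In the second, the clock takes a fresh step in round $t$. In both cases,
$$\mathbb E[R_j(p,Y_t)^2\mid\mathcal F_{t-1}]\ge\lambda^2/4.$$

Let $L$ be the number of costly levels. At any other level, $\widehat I_j$ is not a singleton, so $\Omega_{j+1}\le2\Omega_j/q\le q^{-1/2}\Omega_j$. The total weight never increases, and the weight of $t$ falls only at costly levels. Therefore
$$q^{-L}\le\Omega_{k+1}\le Tq^{-(k-L)/2}\le q^{-k/4+L/2},$$
which gives $L\ge k/6$. By Lemma 3.4,
$$\mathbb E\operatorname{Cal}_T\ge\frac{k\lambda^2}{24}=\frac{k}{1536\,q^4}.$$
Take $q$ to be the smallest power of two at least $\alpha^{-1/8}$. For sufficiently small $\alpha$, we have $q\ge4$ and $1536\,q^4<1/\alpha$. Since $q^{k/4}\ge\alpha^{-k/32}$, the theorem follows. ∎

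### 3.5 Proof of Theorem 3.2

The first $d=k-1$ levels will locate a short window of rounds. The last level will force predictions to be used inside their windows. Let $q\ge4$ be a power of two, and put $x_t=\frac14+\frac{t-1}{2T}$.

**The Windows.** For an interval $W=[l,l+w)$, let $\operatorname{pos}_W(x)$ be $(x-l)/w$ clipped to $[0,1]$. Given $p$, set $i_j=\lfloor qp_j\rfloor$, $W_0=[0,1)$, and
$$W_j=\{x\in W_{j-1}:\ i_j-1\le q\operatorname{pos}_{W_{j-1}}(x)<i_j+2\},\qquad j\le d.$$
Write $\mathbf i=(i_1,\dots,i_d)$. Each $W_d$ contains at most $n=2T(3/q)^d+1$ of the points $x_t$. Each $x_t$ lies in $W_d$ for at most $3^d$ choices of $\mathbf i$.

Let $W_j^-$ and $W_j^+$ be the parts of $W_{j-1}$ to the left and right of $W_j$. Put $b_j=p_j-\operatorname{pos}_{W_{j-1}}(x_t)$. Then $b_j\ge1/q$ when $x_t\in W_j^-$, and $b_j\le-1/q$ when $x_t\in W_j^+$. Also, $|b_1|\le2/q$ when $x_t\in W_1$.

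The $2d+1$ *zones* $W_1^-,\dots,W_d^-,W_d,W_d^+,\dots,W_1^+$ partition $[0,1)$ from left to right. Let $z_{\mathbf i}(t)$ be the index of the zone containing $x_t$. It is nondecreasing in $t$.

**The Outcomes.** Let $D$ be the least power of two at least $2d+1$. Take independent clocks $M^{\mathbf i}$ and independent uniform signs $\xi_t$. The outcome $Y_t$ specifies
$$\phi_1=x_t+\xi_t/4,\qquad \phi_j=\operatorname{pos}_{W_{j-1}}(x_t)\ \ (2\le j\le d),\qquad \phi_k=M^{\mathbf i}_{z_{\mathbf i}(t)}.$$
Write $e=\mathbb E\operatorname{Cal}_T$ and $\kappa=\lambda^2/8$.

**Predictions Outside Their Windows.** For $j\le d$, let $s_j(p)$ equal $\kappa$ if $\operatorname{read}(p_k)$ is the index of $W_j^-$, equal $-\kappa$ if it is the index of $W_j^+$, and equal zero otherwise. At most one of these is nonzero. At level $k$, use the function from Lemma 3.4. Since $\xi_t$ is independent of $\pi_t$, (2) gives
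$$e\ge\langle\gamma\rangle,\qquad \gamma=R_k(p,Y_t)^2+\sum_{j\le d}s_j(p)b_j.$$
There are three cases.

- If $\operatorname{read}(p_k)\ne z_{\mathbf i}(t)$, then $\gamma\ge\lambda^2/4-\kappa=\kappa$.
- If the reading is correct and $x_t\in W_j^\pm$, then $\gamma\ge\kappa|b_j|\ge\kappa/q$.
- If the reading is correct and $x_t\in W_d$, then $\gamma\ge0$.

Consequently,
$$\langle\mathbf 1\{x_t\notin W_d\}\rangle\le qe/\kappa,\qquad \langle|b_1|\rangle\le2/q+e/\kappa.\tag{3}$$

**Predictions Inside Their Windows.** Let $S_{\mathbf i}=\sum_{t:\,x_t\in W_d}\xi_t$ and $A=1+\sqrt{2\cdot3^dn}$. Let $\psi(u)$ be $u/A$ clipped to $[-1,1]$. Apply (2) with $s_1=-\psi(S_{\mathbf i})$ and all other functions zero. Since $R_1=b_1-\xi_t/4$,
$$e\ge\tfrac14\langle\xi_t\psi(S_{\mathbf i})\rangle-\langle|b_1|\rangle.$$
In the $t$-th term, average over $\xi_t$ alone, which leaves $\pi_t$ fixed. The result is zero if $x_t\notin W_d$. Otherwise it is at least $A^{-1}\mathbf 1\{|S_{\mathbf i}-\xi_t|\le A-1\}$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ this indicator is one for every $\mathbf i$ whose window contains $x_t$. Together with (3), this gives
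$$e\ge\frac1{4A}\Big(\frac12-\frac{qe}\kappa\Big)-\frac2q-\frac e\kappa.$$
If $e\le\kappa/(4q)$, it follows that $A\ge q/40$. On the other hand,
$$A\le1+\sqrt{2\cdot3^d}+2\cdot3^d\sqrt{Tq^{-d}}.$$
Let $q$ be the least power of two at least $KT^{1/(k+1)}$, so that $Tq^{-d}\le q^2/K^{k+1}$. For $K$ sufficiently large in terms of $k$, we get $A<q/40$. Hence $e>\kappa/(4q)\ge c_kT^{-1/(k+1)}$. ∎

## 4 The Batch Lower Bound

### 4.1 Main Result

**Theorem 4.1 (Linear Cost of Levels).** Let $k\ge32$ and $\alpha\le1/160$. There is a sequentially conditionally identifiable $k$-level property on a finite outcome space, satisfying Assumption 2.1 with $C_0=1$, for which the following holds. With one context and the single group $g\equiv1$, any learner that achieves $\operatorname{MCErr}\le\alpha k$ with probability $2/3$ on every law in $\mathcal M$ uses $\Omega(k/\alpha)$ samples.

The construction uses a feature of the definition that nested means lack: a level must have a root at the true prefix, but it need not have one elsewhere.

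### 4.2 The Candidate Distributions

Put $b=\lfloor k/4\rfloor-2$ and $L=2^b$. Let $V=\mathbb F_2^b$, and order it by identifying it with $[L]$. An *instance* is a sequence of shares $\theta=(d_1,\dots,d_L)\in V^L$. Its partial sums are $s_t=d_1+\dots+d_t$, with $s_0=0$.

A *record* consists of a uniform $u\in V$, the bits $u\cdot d_t$ for all $t$, and a copy of $\theta$ in which each share is independently erased with probability $1/2$. Let $\beta=80\alpha$ and $\delta=\beta/L^2$. Under $\mu_\theta$, the outcome is a record with probability $\beta$, a *tag* naming $\theta$ with probability $\delta$, and a blank otherwise.

For a distribution $w$ on instances, put $\mu_w=\sum_\theta w(\theta)\mu_\theta$. Let $\mathcal M$ be the polytope of these laws. The tag probabilities determine $w$.

**Lemma 4.2 (The Sum Is Hidden).** If $\theta$ is uniform and $n\le(b-2)/(10\beta)$, then no procedure guesses $s_L$ from $n$ draws of $\mu_\theta$ with probability $1/3$.

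*Proof.* The types of the outcomes are independent of $\theta$. By Markov's inequality, there are more than $b-3$ records with probability at most $0.1$. There is a tag with probability at most $n\delta\le0.01$.

Suppose neither event occurs. Some share is then erased in every record, except with probability at most $(1-2^{3-b})^L\le e^{-8}$. Condition on the data and on all shares except the first such share. That share is uniform on an affine subspace of dimension at least three, and so is $s_L$. The total success probability is at most $0.11+e^{-8}+1/8<1/3$. ∎

### 4.3 A Test for Every Mixture

For $t\in[L]$ and $v\in V$, the following two *probes* are functions of a record:
$$(-1)^{u\cdot(s_t+v)},\qquad 2\cdot\mathbf 1\{d_t\text{ is not erased and }d_t\le v\}.$$
Given $\theta$, their means are the indicators of $\{s_t=v\}$ and $\{d_t\le v\}$, respectively.

A *test* is a probe together with an interval. A *balance test* pairs any probe with $[0.1,0.9]$. A *guess test for $v$* pairs the probe of $\{s_L=v\}$ with $[0.1,1]$. There are at most $2^{2b+2}$ tests. A mixture *passes* a test if the mean of the probe over its records lies in the interval. A single instance $\theta$ misses the interval by at least $0.1$ in every test except the guess test for $s_L(\theta)$.

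A *quantile query* specifies a statistic $\sigma:V^L\to V$ and a number $\tau\in(0,1)$. An answer $v$ is *valid for $w$* if
$$w(\sigma<v)\le\tau+0.01,\qquad w(\sigma\le v)\ge\tau-0.01.$$

**Lemma 4.3 (Finding a Test).** There is a deterministic procedure that makes $2b+4$ adaptive quantile queries and outputs a test. If all answers are valid for $w$, then $w$ passes that test.

*Proof.* To *inspect* $\sigma$, query it at $\tau=0.11$ and $\tau=0.89$, obtaining $v_-$ and $v_+$. Valid answers satisfy $v_-\le v_+$. If they agree, their common value has mass at least $0.76$. If they disagree, then $w(\sigma\le v_-)\in[0.1,0.9]$, so every value of $\sigma$ has mass at most $0.9$.

First inspect $s_L$. If the answers agree, output the guess test for their common value. Otherwise bisect $\{0,\dots,L\}$, keeping agreement at the left endpoint and disagreement at the right. The constant $s_0$ counts as agreement. After $b$ inspections we have $t$ and $v$ such that $w(s_{t-1}=v)\ge0.76$, while every value of $s_t$ has mass at most $0.9$.

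Now inspect $d_t$. If the answers disagree, output the balance test for $\{d_t\le v_-\}$. If they agree at $v'$, then $w(s_t=v+v')\in[0.52,0.9]$, and we output the balance test for this event. Pad shorter executions with repeated queries. ∎

### 4.4 The Property

The first $2b+4\le k/2$ levels run this procedure. A coordinate $p_j$ encodes the answer $v(p_j)=\max\{1,\lceil Lp_j\rceil\}$. If the earlier answers lead to the query $(\sigma,\tau)$, set
$$R_j(p,y)=\tfrac12\big[\operatorname{clip}_{[0,1]}(Lp_j-\sigma(\theta)+1)-\tau+0.01(p_j-\tau)\big]$$
when $y$ is the tag of $\theta$, and set $R_j=0$ otherwise.

These coordinates determine a test $(f,[l,r])$. At each remaining level, set
$$R_j(p,y)=\tfrac12\big[l+(r-l)p_j-f(y)\big]$$
when $y$ is a record, and set $R_j=0$ otherwise.

**Lemma 4.4 (Identifiability and Regularity).** These residuals identify a $k$-level property on $\mathcal M$, and Assumption 2.1 holds with $C_0=1$.

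*Proof.* At a query level,
$$R_j(p,\mu_w)=\tfrac\delta2\big[F(p_j)-\tau+0.01(p_j-\tau)\big],$$
where $F$ is nondecreasing and $L$-Lipschitz, with $F(0)=0$ and $F(1)=1$. There is therefore a unique root, and it lies in $(0,1)$. At that root, $|F(p_j)-\tau|\le0.01$. Since $w(\sigma<v(p_j))\le F(p_j)\le w(\sigma\le v(p_j))$, the encoded answer is valid.

By Lemma 4.3, $w$ passes the test selected by the true prefix. Each remaining level thus has a unique root in $[0,1]$, and these roots coincide. This proves identifiability. Conditions 1 and 2 are immediate.

For condition 3, one point suffices when $Q=1$. For $Q\ge2$, give all test levels a common value in $\{1/Q,\dots,1\}$. If the prefix selects the true test, one such value makes their expected residuals at most $1/Q$ in magnitude. It remains to choose the prefixes.

- If $Q\le L^2$, keep one prefix for each test that the procedure can output. Every expected query residual has magnitude at most $\delta\le1/Q$. The grid has at most $2^{2b+2}Q\le Q^k$ points.
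- If $Q>L^2$, round each true query coordinate upward to a multiple of $1/Q'$, where $Q'=L\lfloor Q/L\rfloor\in[Q/2,Q]$. This preserves every encoded answer. The expected query residuals have magnitude at most $\delta L/Q'\le1/Q$. The grid has at most $Q^{2b+5}\le Q^k$ points. ∎

### 4.5 Proof of Theorem 4.1

Let the outcome law be $\mu_\theta$. With one context,
$$\operatorname{MCErr}=\mathbb E_{P\sim\Pi}\|R(P,\mu_\theta)\|_1.$$
Unless $p$ selects the guess test for $s_L(\theta)$, each of the at least $k/2$ test levels contributes at least $\beta/20$. For such $p$, we have $\|R(p,\mu_\theta)\|_1\ge2\alpha k$.

A predictor with error at most $\alpha k$ therefore selects the correct guess test with probability at least $1/2$. Running the learner and drawing one prediction guesses $s_L$ with probability at least $1/3$. By Lemma 4.2, $n>(b-2)/(800\alpha)=\Omega(k/\alpha)$. ∎

## 5 The Batch Upper Bound

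### 5.1 Main Result

**Theorem 5.1 (Sample Complexity with Many Levels).** Suppose Assumption 2.1 holds and $\alpha\le1/2$. For every finite group family $\mathcal G$, a randomized learner achieves $\operatorname{MCErr}\le\alpha k$ with probability $2/3$ using
$$k\,\alpha^{-O(\alpha^{-2})}+O(\alpha^{-4}\log|\mathcal G|)$$
samples. The constants depend only on $C_0$.

Throughout this section, let $\delta=\alpha/21$.

### 5.2 Two Subroutines

**Lemma 5.2 (Fitting One Cell).** Let $\mu$ be a mixture of laws in $\mathcal M$. From $r=O(k\delta^{-2}\log(1/\delta))$ draws of $\mu$, one can choose $\hat p$ with $\mathbb E\|R(\hat p,\mu)\|_1\le\delta k$.

*Proof.* Take $Q=\lceil2C_0/\delta\rceil$. The image of $\mathcal M$ under $\mu'\mapsto(R(p,\mu'))_{p\in\mathcal P_Q}$ is compact and convex. It therefore contains the image of $\mu$, so some grid point has residual at most $\delta/2$ at every level.

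Let $\hat p$ minimize the $\ell_1$ norm of the empirical residual $\widehat R(p)$ over the grid. The deviation $\|\widehat R(p)-R(p,\mu)\|_1/k$ has mean at most $r^{-1/2}$. Replacing one draw changes it by at most $2/r$. By the bounded differences inequality, its expected maximum over the grid is at most $(1+\sqrt{2\log|\mathcal P_Q|})/\sqrt r$. The stated $r$ makes this at most $\delta/4$. ∎

The second subroutine is a standard multiaccuracy learner.

**Lemma 5.3 (Matching Correlations).** Let $\mathcal H$ be a finite family of $[-1,1]$-valued functions of $U$, and let $|V|\le1$. From $O(\delta^{-2}\log(2|\mathcal H|))$ draws of $(U,V)$, one can construct a $[-1,1]$-valued function $h$ such that $\max_{f\in\mathcal H}\mathbb E_{U,V}[f(U)(V-h(U))]$ has expectation at most $\delta$.

*Proof.* Run exponential weights over $\mathcal H$ for $n$ rounds. Let $\bar f_t$ be the weighted average function, set $h_t=\operatorname{sgn}\bar f_t$, and give $f$ the gain $f(U_t)(V_t-h_t(U_t))$. The weighted gain is never positive. Thus every cumulative gain is at most $O(\sqrt{n\log(2|\mathcal H|)})$.

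By the maximal form of the Azuma–Hoeffding inequality, replacing gains by their conditional expectations increases the expected maximum by the same order. Return $h=\frac1n\sum_th_t$. ∎

### 5.3 The Learner and Its Analysis

Put $m=\lceil\delta^{-2}\rceil$ and $N=(2m)^m$. We construct labels $Z_0,\dots,Z_m$, each generated from the context and independent randomness. The label $Z_0$ is constant, and $Z_i$ takes at most $(2m)^i$ values. For $i=0,\dots,m-1$, perform the following steps on fresh samples.

1. Draw and label $\lceil rN/\delta\rceil$ samples. For each value $z$ of $Z_i$ seen at least $r$ times, apply Lemma 5.2 to its first $r$ outcomes to obtain $p_z$. Choose $p_z$ arbitrarily for the other values.
2. For each $z$, draw levels $J(z,1),\dots,J(z,m)$ independently and uniformly from $[k]$. Let $I$ be an independent uniform element of $[m]$, drawn anew for each example. Set $U=(X,Z_i,I)$ and $V=R_{J(Z_i,I)}(p_{Z_i},Y)$.
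3. Obtain $h$ from Lemma 5.3, using all functions $s(Z_i,I)g(X)$, where $s$ takes values in $\{\pm1\}$ and $g\in\mathcal G\cup\{1\}$. There are at most $2^N(|\mathcal G|+1)$ of them.
4. Define $Z_{i+1}=(Z_i,I,\zeta)$, where $\zeta$ is a random sign with conditional mean $h(U)$.

The returned predictor draws $i$ uniformly from $\{0,\dots,m-1\}$ and outputs $p_{Z_i}$. The sample size is $O(mrN/\delta+m\delta^{-2}(N+\log|\mathcal G|))$, as claimed.

*Proof of Theorem 5.1.* Condition on the training randomness. For $g\in\mathcal G$, write $g_i=\mathbb E[g(X)\mid Z_i]$ and
$$e_i(g)=\frac1k\sum_j\mathbb E\big|\mathbb E[g(X)R_j(p_{Z_i},Y)\mid Z_i]\big|.$$
Merging cells with equal predictions cannot increase the error. Hence $\operatorname{MCErr}/k\le\max_g\frac1m\sum_ie_i(g)$. We bound $e_i(g)$ using three quantities that do not depend on $g$.

**Fitting Error.** Let $\rho_i=e_i(1)$. By exchangeability, a fresh example has a label seen fewer than $r$ times in Step 1 with probability at most $\delta$. The outcome law in each cell is a mixture of laws in $\mathcal M$. By Lemma 5.2, $\rho_i$ has training expectation at most $2\delta$.

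**Sampling Error.** Fix $z$, and consider the unit ball of $L^2$ under the law given $Z_i=z$. It contains $r_j=R_j(p_z,Y)$ for each $j$. Symmetrization and contraction [17] give
$$\mathbb E_J\sup_{\|f\|_2\le1}\Big[\frac1k\sum_j|(f,r_j)|-\frac1m\sum_l|(f,r_{J(z,l)})|\Big]\le2\,\mathbb E\Big\|\frac1m\sum_l\epsilon_lr_{J(z,l)}\Big\|_2\le2\delta,$$
where the $\epsilon_l$ are independent uniform signs. Let $\sigma_i$ be the average of this supremum over $z\sim Z_i$.

**Correlation Error.** Let $\eta_i$ be the maximum in Lemma 5.3. Optimizing the signs $s$ gives
$$\mathbb E\big|\mathbb E[g(X)(V-h(U))\mid Z_i,I]\big|\le\eta_i\qquad\text{for all }g\in\mathcal G\cup\{1\}.$$

**Combining the Errors.** Split $g=g_i+(g-g_i)$ and use the three bounds in turn:
$$\begin{aligned}e_i(g)&\le\rho_i+\sigma_i+\mathbb E\big|\mathbb E[(g-g_i)V\mid Z_i,I]\big|\\&\le\rho_i+\sigma_i+2\eta_i+\mathbb E\big|\mathbb E[(g-g_i)\zeta\mid Z_i,I]\big|\\&\le\rho_i+\sigma_i+2\eta_i+\|g_{i+1}-g_i\|_2.\end{aligned}$$
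The last step conditions on $Z_{i+1}$, which determines $\zeta$.

The sequence $(g_i)$ is a $[0,1]$-valued martingale, so $\sum_i\|g_{i+1}-g_i\|_2^2\le1$. For every $g$, the average of the last term over $i$ is therefore at most $m^{-1/2}\le\delta$. Taking the maximum over $g$ and then the training expectation gives $\mathbb E\operatorname{MCErr}\le7\delta k=\alpha k/3$. Markov's inequality completes the proof. ∎

### 5.4 Sample Complexity

**Corollary 5.4 (Tight Dependence on Levels and Groups).** Fix $\alpha\le1/160$ and $C_0\ge1$. Let $k\ge32$ and $B\ge2$. Over properties satisfying Assumption 2.1 and families of at most $B$ groups, the worst-case sample complexity of error $\alpha$ per level is $\Theta(k+\log B)$.

*Proof.* By Theorems 4.1 and 5.1, only the standard $\Omega(\log B)$ bound remains. Take $R_j=p_j-y$ at every level, with $y\in\{0,1\}$. Let $X$ be uniform on $D=\lfloor\log_2B\rfloor$ points, let $Y=f(X)$ for a uniformly random labeling $f$, and let $\mathcal G$ contain all subsets.

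The errors on $f^{-1}(0)$ and $f^{-1}(1)$ sum to $\mathbb E\sum_j|P_j-Y|\le k$. With at most $D/4$ samples, the unseen points make the expectation of this sum at least $3k/8$. A successful learner would make it at most $2\alpha k+k/3<3k/8$. ∎

**Remark 5.5 (Vector Means and Nested Means).** The number of levels enters Theorem 5.1 only through Lemma 5.2. For vector means, the empirical mean allows $r=O(\delta^{-2})$, so the dependence on $k$ disappears. For nested means, the mechanism of [10] answers $k$ adaptive statistical queries with $r=\widetilde O(\sqrt k/\delta^2)$. Thus, at a small fixed error per level, the single property $\Gamma^{(k)}$ can be multicalibrated from $\widetilde O(\sqrt k)+O(\log|\mathcal G|)$ samples, yet needs $2^{\Omega(k)}$ online rounds without any groups.

## References

[1] J. Lu, K. Balasubramanian, A. Podkopaev, S. P. Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288, 2026.

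[2] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

[3] N. Collina, J. Lu, G. Noarov, A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

[4] G. Noarov, A. Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv:2302.08507, 2023.

[5] B. Peng. High dimensional online calibration in polynomial time. FOCS, 2025.

[6] M. Fishelson, N. Golowich, M. Mohri, J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460, 2025.

[7] M. Fishelson, M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.

[8] M. Qiao, G. Valiant. Stronger calibration lower bounds via sidestepping. STOC, 2021.

[9] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. STOC, 2025.

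[10] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[11] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

[12] R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 1980.

[13] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 1990.

[14] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[15] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

[16] D. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

[17] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
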